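# Optimal Correlated Designs for the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the LASSO can recover a sparse signal when the correlation structure of the design can be chosen, for a given number of measurements and a given power. We answer this for all *diffuse* designs, a class that contains left-correlated, rotationally invariant, variance-profile and dense spatially coupled ensembles. The least achievable mean-square error (MSE) is the convex envelope of a scalar formula, and direct sums of at most three random tight frames approach it. We deduce the exact minimax noise sensitivity over designs. We also prove that no dense spatially coupled Gaussian ensemble improves on the Donoho–Tanner phase transition of $\ell_1$ minimization. The proofs combine a Welch-type inequality with an entrywise error analysis that needs no strong convexity.

## I. Introduction

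The LASSO [1] estimates a sparse vector $x_0\in\mathbb R^n$ from $y=Ax_0+z\in\mathbb R^m$ by
$$\hat x\in\arg\min_x\ \tfrac12\|y-Ax\|^2+\sum_{i=1}^n\lambda_i|x_i|,\tag{1}$$
where $A$ is the design and $z$ is Gaussian noise. Equal weights $\lambda_i$ give the usual estimator.

For iid Gaussian designs, the error of (1) is known precisely [2], [3], as are the noiseless phase transition [4] and the minimax noise sensitivity [5]. Alrashdi, Sifaou, Kammoun, Alouini and Al-Naffouri [6] obtained the error for left-correlated designs $\Sigma^{1/2}H$. Other work covers correlated features [7], rotationally invariant designs [8], ridge regression with a variance profile [9], and deterministic matrices [10], [11], [12].

These analyses take the design as given. Comparisons between particular ensembles favor orthogonal rows [13], [14], and [15] studies the choice of spectrum. Designs that treat the entries of $x_0$ unequally can behave very differently. Spatial coupling brings Bayesian message passing down to the information-theoretic limit [16], [17], although experiments showed little gain for $\ell_1$ decoding [18]. We know of no theorem that limits what such designs can do for the LASSO.

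This paper finds the best MSE of (1) over all diffuse designs and all weights. The main tool describes the LASSO for a given design by $2n$ equations. They are of the adaptive TAP type [19], [20], and we analyze them through a divergence-free iteration as in [21], [22]. The closest rigorous result, [10], assumes strong convexity and constant diagonals for the powers of $A^TA$, which excludes the designs at issue here. Our dimension count is adapted from the user-capacity bound of Viswanath, Anantharam and Tse for CDMA [23].

## II. Problem Formulation

### A. System Model

The noise is $z\sim\mathcal N(0,I_m)$. The entries of $x_0$ are independent of $z$ and are iid copies of a bounded symmetric variable $X$ with $\mathbb P(X\ne0)=\kappa\in(0,1)$. The design is deterministic, with columns $a_i$ and Gram matrix $J=A^TA$. A random design, independent of $(x_0,z)$, is treated by conditioning. If (1) has several solutions, $\hat x$ is any measurable choice.

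Limits are taken as $n\to\infty$. A sequence of designs has **budget** $(\delta,P)$ if
$$\limsup m/n\le\delta,\qquad \limsup\|A\|_F^2/n\le P.$$
It is **diffuse** if, for every $L>1$,
$$\sup_D\ \frac1n\sum_{i\ne j}\big[(J+D)^{-1}\big]_{ij}^4\longrightarrow0,\tag{2}$$
where $D$ ranges over diagonal matrices with entries in $[1/L,L]$. The matrix in (2) is the error covariance of a linear MMSE receiver, so (2) says that its errors on distinct entries are weakly correlated. The diagonal is unrestricted.

We call $(A,\lambda)$ **admissible** if $A$ is diffuse and, for some constant $K$,
$$m\le Kn,\qquad\|A\|\le K,\qquad \|a_i\|\ge1/K,\qquad 1/K\le\lambda_i\le K.$$
We take $K$ large enough that $|X|\le K$.

A random design is **group-invariant** if its columns can be split into groups, of smallest size tending to infinity, such that $O^TJO$ has the law of $J$ for every orthogonal $O$ acting within the groups. Examples are the model of [6], right-rotationally invariant designs, and Gaussian designs with any blockwise constant variance profile on growing blocks, as in [16], [17]. A **Haar frame** with parameters $(\delta,P)$, $\delta\le1$, is $\sqrt{P/\delta}$ times the first $\lfloor\delta n\rfloor$ rows of a Haar orthogonal matrix.

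### B. Performance Metrics

**Mean squared error:** $\mathrm{MSE}=\frac1n\|\hat x-x_0\|^2$.

**Support recovery:** $\Phi_{\rm miss}$ is the fraction of indices in the support of $x_0$ with $\operatorname{sign}\hat x_i\ne\operatorname{sign}x_{0,i}$.

**Noiseless recovery:** basis pursuit *succeeds* if $x_0$ minimizes $\|x\|_1$ subject to $Ax=Ax_0$.

Section III states the results, Section IV evaluates them, and Section V proves the theorems. The propositions are proved in the Appendix.

## III. Main Results

Let $\eta(s;\theta)=\operatorname{sign}(s)(|s|-\theta)_+$. For $t,\theta>0$, put $Y=X+\sqrt tZ$ with $Z\sim\mathcal N(0,1)$ independent of $X$, and define
$$e(t,\theta)=\mathbb E(\eta(Y;\theta)-X)^2,\qquad p(t,\theta)=\mathbb P(|Y|>\theta),\qquad u(t,\theta)=\frac{e-tp^2}{(1-p)^2}.$$
For $\delta\in(0,1]$ and $P>0$, call $(t,\theta)$ **feasible** if
$$t\ \ge\ \frac1P+\Big(\frac1\delta-1\Big)u(t,\theta).\tag{3}$$
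Let $\mathcal E_0(\delta,P)$ be the infimum of $e$ over feasible pairs. Taking $t$ large and $\theta\to\infty$ shows $\mathcal E_0\le\mathbb EX^2$. For $\delta,P>0$, set
$$\mathcal E(\delta,P)=\inf\Big\{\sum_k\pi_k\mathcal E_0(\delta_k,P_k):\ \sum_k\pi_k\delta_k\le\delta,\ \sum_k\pi_kP_k\le P\Big\},\tag{4}$$
where $\pi$ is a finite probability vector, $\delta_k\in(0,1]$ and $P_k>0$. This function is finite, nonincreasing and convex, hence continuous.

**Theorem 1 (Optimal MSE).**

(a) For every admissible $(A,\lambda)$ with budget $(\delta,P)$ and every $\varepsilon>0$,
$$\mathbb P\big(\mathrm{MSE}\ge\mathcal E(\delta,P)-\varepsilon\big)\to1.$$

(b) For every $\varepsilon>0$, some direct sum of at most three Haar frames, with budget $(\delta,P)$ and one weight per block, has $\operatorname{plim}\mathrm{MSE}\le\mathcal E(\delta,P)+\varepsilon$.

*Remark 1.* The envelope in (4) is needed. As $P\to0$ with $\delta\le1$ fixed, we have $\mathcal E_0\ge\mathbb EX^2-CP^{3/2}$, while $\mathcal E\le\mathbb EX^2-cP$ (see the Appendix). Treating entries unequally can therefore help, but all of the gain is available from uncoupled blocks.

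*Remark 2.* If the law of a random design is invariant under sign changes of its columns, $X$ may be replaced by its symmetrization. For such designs the results cover asymmetric signals, including the sparse-Bernoulli signal of [6].

The Donoho–Tanner threshold is
$$\delta_*=\min_{\alpha\ge0}\ \big\{\kappa(1+\alpha^2)+(1-\kappa)\,\mathbb E(|Z|-\alpha)_+^2\big\}.\tag{5}$$

**Theorem 2 (Noise sensitivity).** For $\delta\le1$, the supremum over bounded symmetric laws with $\mathbb P(X\neq0)=\kappa$ is
$$\sup_X\ P\,\mathcal E(\delta,P)=\begin{cases}\dfrac{\delta\,\delta_*(1-\delta_*)}{\delta-\delta_*},&\delta>\delta_*,\\[2mm] \infty,&\delta\le\delta_*.\end{cases}$$
If $\delta>\delta_*$, the Haar frame with parameters $(\delta,P)$ and a single tuned weight keeps $P\cdot\operatorname{plim}\mathrm{MSE}$ at or below this value for every such law.

**Theorem 3 (Support recovery and phase transition).** Suppose $\limsup m/n\le\delta<\delta_*$.

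(a) For every admissible $(A,\lambda)$, whatever its power, $\Phi_{\rm miss}\ge(\delta_*-\delta)^2/4-o_P(1)$.

(b) For every group-invariant design, with no other assumption, basis pursuit succeeds with probability tending to zero.

These theorems rest on a description of the LASSO for a given design. For $D=\operatorname{diag}(d_i)\succ0$, put $R=(J+D)^{-1}$ and
$$\gamma_i=\frac1{R_{ii}}-d_i,\qquad p_i=\frac{\gamma_i}{\gamma_i+d_i},\qquad\theta_i=\frac{\lambda_i}{\gamma_i}.$$
Let $b_i$ be the $i$th column of $AR$ divided by $p_i$, so that $b_i^Ta_i=1$. Consider the following equations in $(d_i,t_i)_{i\le n}$:
$$p(t_i,\theta_i)=p_i,\qquad t_i=\|b_i\|^2+\sum_{j\ne i}(b_i^Ta_j)^2\,u(t_j,\theta_j).\tag{6}$$
Write $\hat v=A^T(y-A\hat x)$ and $\hat y_i=\hat x_i+\hat v_i/\gamma_i$. The optimality conditions for (1) give $\hat x_i=\eta(\hat y_i;\theta_i)$.

**Theorem 4 (Error of a given design).** Let $(A,\lambda)$ be admissible.

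(a) System (6) has a solution. In every solution, all $d_i,t_i$ lie in a compact subinterval of $(0,\infty)$ that depends only on $K$.

(b) Suppose the $d_i,t_i$ lie in a fixed compact subinterval of $(0,\infty)$ and satisfy (6) up to $o(1)$, uniformly in $i$. Then
$$\frac1n\sum_i\Big[\psi_i(\hat y_i,x_{0,i})-\mathbb E\psi_i(X+\sqrt{t_i}Z,X)\Big]\to0\quad\text{in }L^1$$
whenever $|\psi_i(s)-\psi_i(s')|\le C(1+\|s\|+\|s'\|)\|s-s'\|$. The same holds for indicators of $I_i\times\mathcal B$, with $I_i$ intervals and $\mathcal B$ a fixed Borel set.

In particular, (6) determines the MSE, support recovery rates, element error rate and cosine similarity studied in [6]. The next result supplies diffuse designs.

**Proposition 1 (Examples).** Suppose $\mathbb P(\|A\|\le K)\to1$. Then (2) holds in probability in each of the following cases:

(a) $A$ is group-invariant.

(b) The columns are independent, $a_i\sim\mathcal N(0,\Sigma_i)$, with $\operatorname{tr}\Sigma_i\le K$ and $\max_i\|\Sigma_i\|\to0$.

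For $\delta\ge1$ we have $\mathcal E(\delta,P)=\mathcal E(1,P)$, and diffuseness is not needed.

**Proposition 2 (Arbitrary designs).** Let $A$ be any matrix with nonzero columns and $\|A\|_F^2\le Pn$. If (1) has a unique solution for every $y$, then $\mathbb E\,\mathrm{MSE}\ge\mathcal E(1,P)$.

## IV. Numerical Results

The iid Gaussian design has minimax noise sensitivity $\delta\delta_*/(\delta-\delta_*)$ [5]. By Theorem 2, the best diffuse design multiplies this by exactly $1-\delta_*$. At the sparsity $\kappa=0.1$ used in [6], $\delta_*\approx0.329$ and the gain is about 1.7 dB. The table evaluates the two formulas; no simulation is involved.

| $\delta$ | 0.3 | 0.4 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|---|
| iid Gaussian | $\infty$ | 1.85 | 0.96 | 0.62 | 0.49 |
| best diffuse design | $\infty$ | 1.24 | 0.64 | 0.42 | 0.33 |

## V. Approach and Proofs

Subsections A–D prove Theorem 4, and Subsection E deduces Theorems 1–3. Positive constants $c,C$ do not depend on $n$.

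In the scalar model, put $V=(Y-\eta(Y;\theta))/\theta\in[-1,1]$, $\bar p=1-p$ and $h=\theta^2\mathbb EV^2/t$. Gaussian integration by parts gives $\theta\,\mathbb E[ZV]=\sqrt t\,\bar p$. Hence
$$e=t(1-2\bar p+h),\qquad u=t\Big(\frac h{\bar p^2}-1\Big),\qquad \beta:=\frac u{t+u}=1-\frac{\bar p^2}h=1-\frac{(\mathbb E[ZV])^2}{\mathbb EV^2}.\tag{7}$$
Since $V$ is not a multiple of $Z$, we have $u>0$.

### A. Gaussian Tools

Let $G,G'$ be independent standard Gaussian vectors and $G_s=sG+\sqrt{1-s^2}\,G'$. We use four known facts, in the first three of which $F,F'$ are Lipschitz.

* **(G1)** $\mathbb E|F-\mathbb EF|^r\le C\,\mathbb E\|\nabla F\|^r$ for $r=2,4$.
* **(G2)** $\operatorname{Cov}(F,F')=\int_0^1\mathbb E\langle\nabla F(G),\nabla F'(G_s)\rangle\,ds$.
* **(G3)** If $F$ is $C^2$, its total variation distance to the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E\|\nabla F\|^4\,\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F$ [24, Thm. 2.2]. The Hessian is measured in operator norm.
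* **(G4)** For measurable $F$ and fixed $a$, $\mathbb E|F(G-a)|\le e^{\|a\|^2/2}(\mathbb EF^2)^{1/2}$.

Write $\|S\|_4^4=\sum_{i,j}S_{ij}^4$, so that $\|S\|_4^4\le\|S\|^2\|S\|_F^2$. A sequence of random matrices with operator norm bounded by a constant is **flat** if $\mathbb E\|S\|_4^4=o(n)$. It is **negligible** if $\mathbb E\|S\|_F^2=o(n)$. Negligible matrices are flat, and stay negligible when multiplied by bounded matrices.

A diagonal matrix $\Delta(G)$ is **regular** if its entries are bounded and its diagonal is a Lipschitz map into $\mathbb R^n$, uniformly in $n$. It is **centered** if $\mathbb E\Delta$ is negligible. A **word** of length $r$ is a product $N_0\Delta_1N_1\cdots\Delta_rN_r$, with each $N_l$ deterministic and flat and each $\Delta_l$ regular and centered. The $\Delta_l$ may be dependent.

**Lemma 1.** Let $W$ be a word.

(a) $W$ is flat.

(b) If $\Delta,\Delta'$ are regular and one of them is centered, then $\mathbb E[\Delta W\Delta']$ is negligible.

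(c) If $\Delta$ is regular and centered and $Q$ is deterministic and bounded, then $W\Delta Q$ is flat.

*Proof.* Suppose all words of length at most $r$ are flat, which is true for $r=0$. We prove (b) and (c) for length $r$. Then (c) gives (a) for length $r+1$.

For (b), after transposing and removing a negligible term, we may assume $\mathbb E\Delta'=0$. Apply (G2) to $(\Delta W)_{ij}$ and $\Delta'_{jj}$. Each random factor $\Delta_l$ in $\Delta W=S\Delta_lS'$, including $\Delta$ itself, contributes the matrix $\int_0^1\mathbb E[S(S'\circ\Gamma_s)]\,ds$. Here $\circ$ is the entrywise product and
$$(\Gamma_s)_{kj}=\langle\nabla(\Delta_l)_{kk}(G),\nabla\Delta'_{jj}(G_s)\rangle.$$
The matrix $\Gamma_s$ is bounded, and $S'$ is a word of length at most $r$. The bound $\|S'\circ\Gamma_s\|_F^2\le\|S'\|_4^2\|\Gamma_s\|_4^2\le C\sqrt n\,\|S'\|_4^2$ proves (b).

For (c), the mean of $W\Delta Q$ is negligible by (b). Apply (G1) with exponent 4 to each entry. A random factor in $W\Delta Q=S\Delta_lS'$ contributes to the gradient of entry $(i,j)$ a vector of squared norm at most $C\sum_kS_{ik}^2(S'_{kj})^2$. Cauchy–Schwarz gives
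$$\sum_{i,j}\Big(\sum_kS_{ik}^2(S'_{kj})^2\Big)^2\le\|S'\|^4\|S\|_4^4.$$
Since $S$ is a word of length at most $r$, (c) follows. ∎

### B. Solving the System: Proof of Theorem 4(a)

Let $B$ have rows $b_i^T$, and put $M=I-BA$ and $u_i=u(t_i,\theta_i)$. Then $M_{ii}=0$ and $M_{ij}=R_{ij}d_j/p_i$ for $i\ne j$. The Schur complement formula and the diagonal of $R=RJR+RDR$ give, respectively,
$$\gamma_i=a_i^T\Big(I+\sum_{j\ne i}\frac{a_ja_j^T}{d_j}\Big)^{-1}a_i,\qquad \frac1{\gamma_i}=\|b_i\|^2+\sum_j\frac{M_{ij}^2}{d_j}.\tag{8}$$
Thus any solution has $\gamma_i\le K^2$, $\theta_i\ge K^{-3}$ and $t_i\ge\|b_i\|^2\ge K^{-2}$.

We claim that, for $t\ge K^{-2}$,
$$u-\frac{tp}{\bar p}=\frac{t(h-\bar p)}{\bar p^2}\le C.\tag{9}$$
Put $\alpha=\theta/\sqrt t$. Since $|X|/\sqrt t\le K^2$, we have $\bar p\ge c_0\min(\alpha,1)$ for some $c_0\in(0,1)$. If $\alpha\le c_0$, then $h\le\alpha^2\le\bar p$ and (9) holds. Otherwise $\bar p\ge c_0^2$, and (9) follows from
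$$th\le\theta\,\mathbb E[YV]=t\bar p+\theta\,\mathbb E[XV]\le t\bar p+K^2.$$
The last step holds because $x\mapsto\theta\,\mathbb E[V\mid X=x]$ is odd and 1-Lipschitz.

Put $\tau_i=t_i\gamma_i$. We have $p_j/(1-p_j)=\gamma_j/d_j$ and $\sum_jM_{ij}^2\le K^2\|b_i\|^2$. So (6) and (9) give
$$\frac{\tau_i}{\gamma_i}\le C\|b_i\|^2+\sum_j\frac{M_{ij}^2}{d_j}\tau_j.$$
Comparing with (8) at an index that maximizes $\tau_i$ yields $\max_i\tau_i\le C$. Therefore $t_i\le C\theta_i$.

It follows that $\theta_i^2/t_i\ge c$, so $1-p_i\ge c$. Chebyshev's inequality gives $p_i\le(K^2+t_i)/\theta_i^2\le C/\theta_i$. Hence
$$d_i=\frac{\lambda_i(1-p_i)}{\theta_ip_i}\ge c.$$
Now (8) gives $\gamma_i\ge c$. In turn $\theta_i,t_i\le C$, $p_i\ge c$ and $d_i\le C$.

For existence, note that the solutions are the fixed points of the map sending $d_i$ to $\gamma_i\bar p(t_i,\theta_i)/p(t_i,\theta_i)$ and $t_i$ to the right side of its equation in (6). This map depends on $A$ only through $J$. Deform $J$ linearly to its diagonal. The bounds just proved hold along the whole path. At its end, the new $t$ is constant and the new $d$ depends only on $t$, so there is one fixed point, of index one. Homotopy invariance of the Brouwer degree gives a solution for $J$. ∎

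### C. Asymptotic Analysis of an Auxiliary Iteration

Assume the hypotheses of Theorem 4(b). By (8), the numbers $\gamma_i,\theta_i,p_i,1-p_i,u_i$ are bounded above and away from zero. The matrices $R,R^{-1},B,M$ are bounded.

For a bounded deterministic diagonal matrix $\Omega$,
$$R-(J+D+\epsilon\Omega)^{-1}=\epsilon R\Omega R+O(\epsilon^2)$$
in operator norm. So (2) implies that the off-diagonal part of $R\Omega R$ is flat. Consequently $M$ is flat, and so are the off-diagonal parts of $BB^T$, $M\Omega M^T$ and $M^T\Omega M$.

Write $x_{0,i}=\chi(\zeta_i)$, with $\chi$ bounded and odd and $\zeta$ standard Gaussian. Let $\xi\sim\mathcal N(0,I_n)$ be independent of $(z,\zeta)$, and put $G=(z,\xi,\zeta)$. Let $\phi$ act entrywise by
$$\phi_i(g,x)=\frac{\eta(x+g;\theta_i)-x-p_ig}{1-p_i}.$$

**Lemma 2.** There is a vector $g=g(G)\in\mathbb R^n$, with Lipschitz constant $o(\sqrt n)$, such that:

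(i) $\mathbb E\|g-Bz-M\phi(g,x_0)\|^2=o(n)$.

(ii) The squared 2-Wasserstein distance between the law of $(g_i,\zeta_i)$ and $\nu_i:=\mathcal N(0,t_i)\otimes\mathcal N(0,1)$ tends to zero on average over $i$.

(iii) For each rational $s$, $\sum_i\mathbb E|g_i(z-sa_i,\xi,\zeta)-g_i(z,\xi,\zeta)+s|=o(n)$.

*Proof.* Mollify $\eta$ and $\chi$ with an even kernel of small width $\epsilon$, obtaining $\tilde\eta$ and $\tilde\chi$. Set
$$f_i(g,\zeta)=c_i\big(\tilde\eta(\tilde\chi(\zeta)+g;\theta_i)-\tilde\chi(\zeta)-\tilde p_ig\big).$$
Choose $\tilde p_i$ and $c_i>0$ so that $\mathbb E_{\nu_i}\partial_gf_i=0$ and $\mathbb E_{\nu_i}f_i^2=u_i$. The $f_i$ are odd, and their first and second derivatives are bounded in terms of $\epsilon$. As $n\to\infty$ and then $\epsilon\to0$, uniformly in $i$,
$$|f_i(g,\zeta)-\phi_i(g,\chi(\zeta))|\le o(1)(1+|g|)+C|\tilde\chi(\zeta)-\chi(\zeta)|,\qquad \mathbb E_{\nu_i}(\partial_gf_i)^2=\frac{\gamma_i}{d_i}+o(1).\tag{10}$$

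With $U=\operatorname{diag}(u_i)$, define
$$q^0=U^{1/2}\xi,\qquad g^k=Bz+Mq^k,\qquad q^{k+1}=f(g^k,\zeta).$$
For fixed $k$ and $\epsilon$, these are odd Lipschitz functions of $G$. They therefore have mean zero, bounded covariance and uniformly sub-Gaussian entries.

Let $\Lambda_k$ and $\Psi_k$ be the diagonal matrices of $\partial_gf$ and $\partial_\zeta f$ at $(g^k,\zeta)$. Both are regular. Put $T_{k,k}=I$ and $T_{k,l}=\Lambda_{k-1}M\cdots\Lambda_lM$ for $l<k$. The chain rule gives
$$\partial_zq^k=\sum_{l=1}^kT_{k,l}\Lambda_{l-1}B,\qquad\partial_\xi q^k=T_{k,0}U^{1/2},\qquad\partial_\zeta q^k=\sum_{l=1}^kT_{k,l}\Psi_{l-1}.\tag{11}$$

*Step 1: consequences of centering.* Suppose $\Lambda_0,\dots,\Lambda_{k-1}$ are centered. Then each $MT_{k,l}$ is a word. By integration by parts, (11) and Lemma 1, $\mathbb E[q^kz^T]$ is negligible and $\mathbb E[g^k\zeta^T]$ is flat.

Moreover, for every deterministic flat $N$,
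$$\mathbb E\langle q^{k'},Nq^{k''}\rangle=o(n)\qquad(k',k''\le k).\tag{12}$$
To see this, apply (G2) and expand with (11), using primes for factors evaluated at $G_s$. Each product $W=T'^TNT$ that arises is a word in the Gaussian vector $(G,G')$. The $z$-derivatives give terms $\operatorname{tr}(B^T\mathbb E[\Lambda'W\Lambda]B)$, which are $o(n)$ by Lemma 1(b). The other derivatives give terms bounded by $C\,\mathbb E\sum_i|W_{ii}|$, which is $o(n)$ by Lemma 1(a). Dominated convergence in $s$ proves (12).

Next let $Q_j^l$ be the Jacobian of $(g_j^{l-1},\zeta_j)$. Differentiating twice gives
$$\nabla^2g_i^k=\sum_{l=1}^k\sum_j(MT_{k,l})_{ij}\,(Q_j^l)^T\,\nabla^2f_j(g_j^{l-1},\zeta_j)\,Q_j^l.$$
Since $\sum_j(Q_j^l)^TQ_j^l\preceq CI$, we get $\|\nabla^2g_i^k\|\le C\sum_l\max_j|(MT_{k,l})_{ij}|$. Hence $\sum_i\mathbb E\|\nabla^2g_i^k\|^4=o(n)$.

Apply (G3) to linear combinations; those with vanishing variance need no argument. We obtain a set $\mathcal I$ of $n-o(n)$ indices with the following property. Any fixed number of the variables $g_i^l,\zeta_i$, with $i\in\mathcal I$ and $l\le k$, is within $o(1)$ of the Gaussian vector with the same covariance, uniformly in the indices. By sub-Gaussianity this holds in 2-Wasserstein distance.

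*Step 2: induction.* We show for every $k$ that $\Lambda_0,\dots,\Lambda_{k-1}$ are centered and that $\operatorname{Cov}(q^k)-U$ is negligible. This is clear for $k=0$. Assume it for $k$.

By Step 1, $\operatorname{Cov}(g^k)$ equals $BB^T+MUM^T$ up to a negligible matrix. By (6), $\operatorname{Cov}(g^k)-\operatorname{diag}(t_i)$ is then flat. A deterministic flat matrix has uniformly $o(1)$ entries outside $o(n)$ rows. After shrinking $\mathcal I$, for distinct $i,j\in\mathcal I$ the pairs $(g_i^k,\zeta_i)$ and $(g_j^k,\zeta_j)$ are therefore asymptotically independent, with laws $\nu_i$ and $\nu_j$.

It follows that $\Lambda_k$ is centered. Also, the bounded matrix $N=\operatorname{Cov}(q^{k+1})-U$ has $o(1)$ entries on $\mathcal I\times\mathcal I$, so it is flat. Now (12), at level $k+1$, gives
$$\|N\|_F^2=\mathbb E\langle q^{k+1},Nq^{k+1}\rangle-\operatorname{tr}(NU)=o(n).$$
This completes the induction and proves (ii) for every $g^k$.

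*Step 3: shifts.* By (11),
$$(\partial_zg^k)A=BA+\sum_{l=1}^kMT_{k,l}\Lambda_{l-1}BA.$$
The diagonal of $BA$ is one, and the sum is flat by Lemma 1(c). Thus $\sum_i\mathbb E(a_i^T\nabla_zg_i^k-1)^2=o(n)$. Integrating along $a_i$ and using (G4) proves (iii) for every $g^k$.

*Step 4: convergence.* Let $(G_1,G_2)$ be a centered Gaussian pair with equal variances and correlation $\rho$. The Hermite expansion and the inequality $1-\rho^r\le r(1-\rho)$ give
$$\mathbb E(F(G_1)-F(G_2))^2\le\mathbb E[F'(G_1)^2]\ \mathbb E(G_1-G_2)^2.\tag{13}$$
Put $\omega_i=d_ip_i^2$ and $\Omega=\operatorname{diag}(\omega_i)$. Then $\omega_iM_{ij}^2/d_j$ is symmetric in $i,j$. By (8),
$$(M^T\Omega M)_{jj}\,\frac{\gamma_j}{d_j}=\omega_j\big(1-\gamma_j\|b_j\|^2\big)\le(1-c)\,\omega_j.$$
Let $s_k=\sum_i\omega_i\mathbb E(g_i^{k+1}-g_i^k)^2$. Apply (12) to the off-diagonal part of $M^T\Omega M$, and then (13) conditionally on $\zeta_j$ in the Gaussian limit. For $k\geq1$ and small $\epsilon$, (10) yields
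$$s_k=\sum_j(M^T\Omega M)_{jj}\,\mathbb E(q_j^{k+1}-q_j^k)^2+o(n)\le(1-c/2)\,s_{k-1}+o(n).$$
Finally,
$$g^k-Bz-M\phi(g^k,x_0)=(g^k-g^{k+1})+M\big(f(g^k,\zeta)-\phi(g^k,x_0)\big).$$
Its mean squared norm divided by $n$ vanishes as $n\to\infty$, then $k\to\infty$, then $\epsilon\to0$. Take $g=g^k$ with $k=k_n\to\infty$ and $\epsilon=\epsilon_n\to0$ slowly enough. ∎

### D. Returning to the LASSO: Proof of Theorem 4(b)

Lemma 2 yields an approximate stationary point of (1). Without strong convexity, such a point need not be close to $\hat x$. We close this gap with a tail bound and a shift argument.

**Lemma 3.** For all $i$ and $s>0$, $\mathbb P(|\hat x_i|\ge s)\le2e^{-cs}$.

*Proof.* Let $\Pi$ be the projection onto $\{r:|a_j^Tr|\le\lambda_j\text{ for all }j\ne i\}$. This odd map sends a response to its LASSO residual when column $i$ is removed [25]. Thus $y-A\hat x=\Pi(y-\hat x_ia_i)$. Since $\Pi$ is monotone, $\hat x_i\ge s$ implies
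$$y\in\mathcal Y:=\{y:\ a_i^T\Pi(y-sa_i)\ge\lambda_i\}.$$
For $y,y'\in\mathcal Y$, put $r=\Pi(y-sa_i)-\Pi(sa_i-y')$. Then $a_i^Tr\ge2\lambda_i$, and firm nonexpansiveness gives
$$\|r\|^2\le\langle r,y+y'-2sa_i\rangle\le\|r\|\,\|y+y'\|-4s\lambda_i.$$
Hence $\operatorname{dist}(\mathcal Y,-\mathcal Y)\ge4\sqrt{s\lambda_i}$.

The vector $y$ has the law of $A(x_0+\xi/K)+(I-AA^T/K^2)^{1/2}z$. A compactly supported law on $\mathbb R$ convolved with a Gaussian satisfies a log-Sobolev inequality [26]. By tensorization, Lipschitz functions of $y$ are sub-Gaussian, uniformly in $n$.

Apply this to $\operatorname{dist}(y,-\mathcal Y)-\operatorname{dist}(y,\mathcal Y)$. This function is odd, so it has mean zero, and it is at least $4\sqrt{s\lambda_i}$ on $\mathcal Y$. Thus $\mathbb P(y\in\mathcal Y)\le e^{-cs}$. The lower tail is symmetric. ∎

With $g$ from Lemma 2, define
$$\tilde x_i=\eta(x_{0,i}+g_i;\theta_i),\qquad\tilde v_i=\gamma_i(x_{0,i}+g_i-\tilde x_i)\in\lambda_i\,\partial|\tilde x_i|.$$
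Then $\phi(g,x_0)=\tilde x-x_0-D^{-1}\tilde v$, and substitution gives
$$r:=\tilde v-A^T(y-A\tilde x)=R^{-1}\operatorname{diag}(p_i)\big(g-Bz-M\phi(g,x_0)\big).$$
So $\mathbb E\|r\|^2=o(n)$. By monotonicity of the subdifferential,
$$0\le\langle\hat v-\tilde v,\hat x-\tilde x\rangle=-\|A(\hat x-\tilde x)\|^2-\langle r,\hat x-\tilde x\rangle.$$
Lemmas 2 and 3 give $\mathbb E\|\hat x-\tilde x\|^2=O(n)$. Therefore
$$\mathbb E\|A(\hat x-\tilde x)\|^2=o(n),\qquad\mathbb E\|\hat v-\tilde v\|^2=o(n).\tag{14}$$
By convexity and $\tilde v=A^T(y-A\tilde x)+r$, we also have
$$\mathbb E\sum_i\lambda_i\big(|\hat x_i|-|\tilde x_i|\big)\ge\mathbb E\langle\tilde v,\hat x-\tilde x\rangle=o(n).\tag{15}$$

We now prove an entrywise inequality in the opposite direction. Fix a small rational $\varepsilon>0$ and $s\in\varepsilon\mathbb N$. Consider the event
$$\hat x_i>s,\qquad x_{0,i}+g_i<\theta_i+s-\varepsilon.\tag{16}$$
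Let primes denote evaluation at the noise $z-sa_i$. On (16), lowering $\hat x_i$ by $s$ solves the shifted problem with the same residual. The LASSO residual is unique, so $\hat v_i'=\lambda_i$. On the other hand, if $|g_i'-g_i+s|<\varepsilon/2$, then $\tilde v_i'\le\lambda_i-\gamma_i\varepsilon/2$. By Lemma 2(iii), (14) and (G4), the probability of (16) tends to zero on average over $i$.

If $\hat x_i>(\tilde x_i)_++2\varepsilon$, then (16) holds for some $s\in\varepsilon\mathbb N$. Lemma 3 controls large $s$ and gives uniform integrability. Treating negative parts in the same way, we obtain
$$\sum_i\mathbb E\big[(\hat x_i)_\pm-(\tilde x_i)_\pm\big]_+=o(n).$$
Together with (15), this gives $\mathbb E\|\hat x-\tilde x\|_1=o(n)$.

For a uniformly random index $i$, the variables $\hat x_i^2$ and $g_i^2$ are uniformly integrable. Hence $\mathbb E\|\hat x-\tilde x\|^2=o(n)$, and (14) gives
$$\mathbb E\|\hat y-x_0-g\|^2=o(n).$$
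It remains to average $\psi_i(x_{0,i}+g_i,x_{0,i})$. By truncation and $L^2$ approximation, we may take $\psi_i$ and $\chi$ bounded and Lipschitz. Lemma 2(ii) then identifies the mean, and the variance vanishes by (G1). Indicators follow by approximation, because $x_{0,i}$ has a fixed law and $X+\sqrt{t_i}Z$ has a bounded density. ∎

### E. Optimizing over the Design

The next lemma says that each entry is at least as noisy as it would be in a tight frame using that entry's share of the rows.

**Lemma 4 (Welch-type bound).** For every solution of (6) there are $\delta_i\in(0,1]$ with $\sum_i\delta_i\le m$ such that $(t_i,\theta_i)$ is feasible for $(\delta_i,\|a_i\|^2)$.

*Proof.* Let $S=AUA^T$, with pseudoinverse $S^+$, and put $\delta_i=u_i\,a_i^TS^+a_i>0$. These are the diagonal entries of the projection onto the row space of $AU^{1/2}$. So $\delta_i\le1$ and $\sum_i\delta_i\le m$. Since $b_i^Ta_i=1$, equation (6) and Cauchy–Schwarz give
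$$t_i+u_i=\|b_i\|^2+b_i^TSb_i\ge\frac1{\|a_i\|^2}+\frac1{a_i^TS^+a_i}=\frac1{\|a_i\|^2}+\frac{u_i}{\delta_i}.\qquad∎$$

**Lemma 5 (Scalar facts).** Let $\beta$ be as in (7), and put $\varrho=\mathbb E[\,|V-\operatorname{sign}X|\mid X\ne0]$.

(a) $e\ge\beta t$. Condition (3) is equivalent to $\beta<\delta$ together with $t\ge\dfrac{\delta(1-\beta)}{P(\delta-\beta)}$.

(b) $\beta\ge\delta_*-\sqrt{2\varrho}$, and $\varrho\le2\,\mathbb P(\operatorname{sign}\eta(Y;\theta)\ne\operatorname{sign}X\mid X\ne0)$.

(c) If $p>\beta$, then $\theta$ can be raised until $p=\beta$ without increasing $e$ or $u$.

*Proof.* Part (a) follows from (7), since $e/t-\beta=(h-\bar p)^2/h$.

For (b), let $\tilde V=\operatorname{sign}X$ on $\{X\ne0\}$ and $\tilde V=V$ elsewhere. Since $|\tilde V|\le1$, (5) gives
$$1-\frac{(\mathbb E[Z\tilde V])^2}{\mathbb E\tilde V^2}=\min_{\alpha\in\mathbb R}\mathbb E(Z-\alpha\tilde V)^2\ge\delta_*.$$
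The projections of $L^2$ onto the lines through $V$ and $\tilde V$ differ in norm by the sine of the angle between them. That sine is at most $\|V-\tilde V\|_{L^2}/\|\tilde V\|_{L^2}\le\sqrt{2\varrho}$. Comparing with (7) proves the first claim. The second holds because $V=\operatorname{sign}\eta(Y;\theta)$ whenever $\eta(Y;\theta)\ne0$.

For (c), rescale so that $t=1$. Then $p>\beta$ is equivalent to $h<\bar p$. Let dots denote derivatives in $\theta$, so $\dot h=2\theta p$. Integration by parts and $\mathbb E[XY;|Y|\le\theta]\ge0$ give
$$\bar p-\theta\dot{\bar p}=\mathbb E[ZY;|Y|\le\theta]\le\mathbb E[Y^2;|Y|\le\theta]=h-\theta^2p.$$
Hence, while $h<\bar p$,
$$\theta\,(h\dot{\bar p}-\theta p\bar p)\ge(\bar p-h)(h-\theta^2p)>0.$$
By (7), this says $\dot u<0$. It also gives $\dot{\bar p}>\theta p$, that is, $\dot e<0$. Since $h\to1+\mathbb EX^2>1$ as $\theta\to\infty$, we reach $h=\bar p$ at a finite $\theta$. ∎

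**Lemma 6 (Haar frames).** Suppose (3) holds with equality and $p(t,\theta)<\delta$. Then the Haar frame with parameters $(\delta,P)$ and a suitable common weight has $\operatorname{plim}\mathrm{MSE}=e(t,\theta)$.

*Proof.* Here $J=(P/\delta)\Pi$, where $\Pi$ is a random projection with $\max_i|\Pi_{ii}-\delta|\to0$ in probability. Take
$$t_i=t,\qquad d_i=d:=P\Big(\frac1p-\frac1\delta\Big),\qquad\lambda_i=\frac{\theta dp}{1-p}.$$
Then $p_i=p\,\Pi_{ii}/\delta$, $b_i=a_i/\|a_i\|^2$ and $\sum_{j\ne i}(b_i^Ta_j)^2=1/\Pi_{ii}-1$. Thus $\theta_i\to\theta$, and (6) holds up to $o(1)$. By Proposition 1, Theorem 4(b) applies along almost surely convergent subsequences. ∎

*Proof of Theorem 1.* Theorem 4 gives $\mathrm{MSE}=\frac1n\sum_ie(t_i,\theta_i)+o_P(1)$. By Lemma 4,
$$\frac1n\sum_ie(t_i,\theta_i)\ge\frac1n\sum_i\mathcal E_0(\delta_i,\|a_i\|^2)\ge\mathcal E\Big(\frac mn,\frac{\|A\|_F^2}n\Big).$$
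Monotonicity and continuity of $\mathcal E$ give (a).

For (b), choose a mixture in (4) and feasible pairs $(t_k,\theta_k)$ whose average error is at most $\mathcal E+\varepsilon$. Optimizing $\pi$ is a linear program with three constraints, so three components suffice. By Lemma 5(c) and (a), we may assume $p\le\beta<\delta_k$ in each. Lower $P_k$ until (3) is an equality. Assign a fraction $\pi_k$ of the entries to a Haar frame with parameters $(\delta_k,P_k)$. Problem (1) separates over the blocks, and Lemma 6 applies to each. ∎

*Proof of Theorem 2.* For the upper bound, let $\delta>\delta_*$, let $\alpha_*>0$ attain (5), and take $\theta=\alpha_*\sqrt t$. The risk of soft thresholding at any signal value is at most $t(1+\alpha_*^2)$. Hence $\beta\le e/t\le\delta_*$. The first-order condition in (5) reads $\delta_*=\kappa+(1-\kappa)\mathbb P(|Z|>\alpha_*)$, so $p\le\delta_*<\delta$.

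By Lemma 5(a), condition (3) holds at
$$t_*=\frac{\delta(1-\delta_*)}{P(\delta-\delta_*)}.$$
By continuity, it holds with equality at some $t\in[1/P,t_*]$. Lemma 6 then gives a limiting MSE of at most $\delta_*t_*$.

For the lower bound, let $X=\pm\mu$ on its support and let $\mu\to\infty$. Suppose that for all large $\mu$ some mixture of feasible pairs within the budget has average error at most a constant $E$. Its components with $e\le\mu$ have total weight $w\ge1-E/\mu$. For these, $\varrho\le2e/(\kappa\mu^2)$, so
$$\beta\ge\delta_\mu:=\delta_*-2(\kappa\mu)^{-1/2}.$$
By Lemma 5(a), each of them has $\delta_k>\delta_\mu$ and
$$e\ge H(\delta_k,P_k),\qquad H(\delta,P):=\frac{\delta_\mu(1-\delta_\mu)}{P(1-\delta_\mu/\delta)}.$$
On $\{\delta>\delta_\mu\}$, the function $H$ is log-convex and decreasing in both arguments. Jensen's inequality gives $\delta/w>\delta_\mu$ and $E\ge wH(\delta/w,P/w)$. Letting $\mu\to\infty$ forces $\delta>\delta_*$ and $E\ge\delta_*t_*$. ∎

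*Proof of Theorem 3.* Write $\beta_i,\varrho_i$ for the values at $(t_i,\theta_i)$. Lemmas 4 and 5 give $\delta_i>\beta_i\ge\delta_*-\sqrt{2\varrho_i}$. Averaging and using Jensen's inequality,
$$\frac1n\sum_i\varrho_i\ge\tfrac12(\delta_*-\delta)^2-o(1).\tag{17}$$
Part (a) follows from Lemma 5(b) and Theorem 4.

For (b), success means that the row space of $A$ contains a subgradient $v_0$ of $\|\cdot\|_1$ at $x_0$. This depends only on the signed support, and it persists when rows are added. Append $\lceil\varepsilon n\rceil$ iid Gaussian rows, where $\delta'=\delta+\varepsilon<\delta_*$. Replace the result by a matrix with orthonormal rows and the same row space, and call it $A$ again.

The new design is group-invariant and has norm one. With probability tending to one, all its columns satisfy $\|a_i\|^2\ge\varepsilon/2$. By Proposition 1 and a subsequence argument, we may treat it as admissible with $\lambda_i=1$.

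Take $X=\pm\mu$ on the support, and run (1) on noisy data. On success, $v_0=A^T\nu$ with $\|\nu\|^2\le n$. With $w=\hat x-x_0$,
$$\|x_0\|_1-\langle x_0,\hat v\rangle\le\langle w,\hat v-v_0\rangle=\langle Aw,z-\nu-Aw\rangle\le\tfrac14\|z-\nu\|^2.$$
Outside an event of vanishing probability, the right side is at most $2n$. By Theorem 4, the left side is $\mu\kappa\sum_i\varrho_i+o_P(n)$. Choose $\mu>4/(\kappa(\delta_*-\delta')^2)$. Then (17), with $\delta'$ in place of $\delta$, shows that success has vanishing probability. ∎

## VI. Conclusion

For given numbers of rows and given power, the best MSE of the LASSO over diffuse designs is approached by splitting the signal into at most three parts and measuring each with a tight frame. Coupling the parts gains nothing, and the Donoho–Tanner threshold cannot be lowered within this class.

The results are asymptotic and come with no rate. For $m<n$, we do not determine the optimum over designs that violate (2), such as those with a fixed correlation between neighboring columns or with a bounded number of nonzero entries per column.

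## Appendix

*Proof of Proposition 1.* Fix $L$ and $\varepsilon$. Let $R^\circ$ be the off-diagonal part of $R=(J+D)^{-1}$, and put
$$F_D^2=\sum_{i\ne j}(|R_{ij}|-\varepsilon)_+^2.$$
Then
$$\varepsilon^2F_D^2\le\|R^\circ\|_4^4\le4L^2(\varepsilon^2n+F_D^2).$$
Rounding $D$ to a grid of mesh $\varepsilon$ changes $\|R^\circ\|_4$ by at most $L^2\varepsilon n^{1/4}$. The grid has a fixed number $r$ of values, so there are $r^n$ grid matrices. It suffices to show that $\mathbb EF_D=o(\sqrt n)$ uniformly over them, and that
$$\mathbb P(F_D>\mathbb EF_D+\varepsilon\sqrt n)\le e^{-c\ell\varepsilon^2n}\quad\text{for some }\ell\to\infty.\tag{18}$$
Since $\|R\|\le L$ and $\|AR\|\le\sqrt L$, the function $F_D$ is Lipschitz in $A$ for the Frobenius norm.

In case (a), let $\ell$ be the smallest group size. Replace $A$ by $AO$, where $O$ consists of independent Haar rotations of the groups, and condition on $A$ with $\|A\|\le K$. Haar measure on $SO(k)$ satisfies a log-Sobolev inequality with constant $C/k$ [27, Ch. 5]. Tensorization gives (18).

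For the mean, split each group into cells on which $D$ is constant. Cells of size at most $\sqrt\ell$ contain at most $rn/\sqrt\ell$ indices, so their columns contribute $o(n)$ to $\|R^\circ\|_4^4$. For a larger cell $I$, the vector $(R_{ij})_{j\in I\setminus\{i\}}$ is rotationally invariant. Hence
$$\mathbb E\sum_{j\in I\setminus\{i\}}R_{ij}^4\le\frac3{\sqrt\ell}\,\mathbb E\Big(\sum_{j\in I}R_{ij}^2\Big)^2.$$
Summing over $I$ and $i$ gives at most $3L^4n/\sqrt\ell$.

In case (b), Gaussian concentration gives (18) with $\ell=1/\max_i\|\Sigma_i\|$. For $j\ne i$, block inversion gives $R_{ij}=-R_{ii}\,a_i^Tf_j$. Here the $f_j$ are the columns of $A_{-i}(J_{-i}+D_{-i})^{-1}$, and the subscript removes index $i$. That matrix is independent of $a_i$ and has norm at most $\sqrt L$. Therefore
$$\mathbb E\sum_{j\ne i}R_{ij}^4\le3L^6\|\Sigma_i\|\operatorname{tr}\Sigma_i\to0.\qquad∎$$

*Proof of Proposition 2.* Fix $i$. Condition on the other signal entries and on the component of $z$ orthogonal to $a_i$. Then $y=y^0+Ya_i$, with $y^0$ fixed, $Y=X+\sqrt tZ$ and $t=\|a_i\|^{-2}$.

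Moving $Y$ and a nonzero $\hat x_i$ by the same amount preserves optimality as long as the sign of $\hat x_i$ is not reversed. By uniqueness,
$$(\hat x_i)_\pm=(\pm Y-\theta^\pm)_+$$
for some $\theta^\pm\in(-\infty,\infty]$ depending only on $y^0$. By symmetry of $X$, the conditional risk is $\frac12(\bar e(\theta^+)+\bar e(\theta^-))$, where
$$\bar e(\theta)=2\,\mathbb E\big((Y-\theta)_+-X\big)^2-\mathbb EX^2.$$
For $\theta>0$, $\bar e(\theta)=e(t,\theta)$. For $\theta\le0$, $\bar e'(\theta)=-4\,\mathbb E[\sqrt tZ-\theta;\,Y>\theta]<0$. The risk is thus at least $\inf_{\theta>0}e(t,\theta)\ge\mathcal E_0(1,\|a_i\|^2)$. Now average over $i$. ∎

*Proof of Remark 1.* Let $\bar X=\mathbb E[X\mid Y]$. Symmetry gives $|\bar X|\le K\tanh(K|Y|/t)$. For $t\ge1/P\ge1$,
$$\mathbb EX^2-e=\mathbb E[(2\bar X-\eta)\eta]\le K^4t^{-2}\,\mathbb E\big[Y^2;\ \theta<|Y|<\theta+2K\big]\le Ct^{-3/2}.$$
This is the bound on $\mathcal E_0$. For the other bound, fix $P_0$ with $\mathcal E_0(1,P_0)<\mathbb EX^2$. In (4), give weight $P/(2P_0)$ to $(1,P_0)$ and the remaining weight to $(\delta/2,P/2)$. ∎
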